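# A trichotomy for maximum likelihood reordering in core–periphery and other directed random graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a random graph model to a network often amounts to finding the most likely ordering of the nodes. We classify the worst-case difficulty of this task for all directed logistic models whose kernel is Lipschitz after a right-continuous change of variable. These include the power mean core–periphery models and block models with prescribed block proportions. An ordering is measured by its gain in log-likelihood over a random ordering. Assuming P ≠ NP, exactly one of three things happens in polynomial time: the optimum can be computed; a constant fraction of the optimal gain can be guaranteed, but not every fraction below one; or no constant fraction can be guaranteed. One bilinear form attached to the kernel decides the case. In the third case we achieve a fraction of order $1/\log n$ when this form is symmetric or has finite rank. For the core–periphery kernel with exponent $\alpha\in[0,\infty]$, the three cases are $\alpha=1$, $0<\alpha<1/2$, and all remaining values.

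**Keywords:** Network, Maximum likelihood, Quadratic assignment, Grothendieck inequality

## Introduction

Many patterns in a network become visible only after its nodes have been put in the right order. Examples include communities, short-range connections, hierarchies, and the division into a well connected *core* and a sparse *periphery*. A principled way to define the right order is to choose a random graph model for the pattern and maximize the likelihood over all orderings. This viewpoint has been used for range-dependent graphs (Grindrod 2002) and directed Laplacians (Gong et al. 2021), and its analogue for partitions underlies modularity (Newman 2016).

Tudisco and Higham (2019a, 2019b) developed it for core–periphery structure. They showed that the most likely ranking under their logistic model maximizes a sum of power means over the edges. They then replaced the set of rankings by a sphere and solved the relaxed problem by a nonlinear spectral method. This leaves the original question open: how much of the attainable likelihood can an efficient method find, and how does the answer depend on the model?

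Earlier results treat one model at a time. Linear arrangement and bisection are NP-hard (Garey et al. 1976), as is the two-sum problem (George and Pothen 1997). The limiting core–periphery kernel $\max\{x,y\}$ gives minimum sum vertex cover, which is NP-hard and has a $16/9$-approximation (Feige et al. 2004; Bansal et al. 2021; see also Biniaz et al. 2026). That ratio does not ensure any improvement on a random ordering. For general quadratic assignment with bounded entries, additive error $\varepsilon n^2$ is achievable in quasi-polynomial time (Arora et al. 2002).

More is known when each node chooses freely from a finite set of labels. There are dichotomies for exact optimization (Jonsson and Krokhin 2007; Thapper and Živný 2016), and approximation algorithms when both the data and the kernel are positive semidefinite (Khot and Naor 2009). With two labels and signed weights, bilinear forms have a constant factor approximation (Alon and Naor 2006). Quadratic forms with zero diagonal have a logarithmic one (Nemirovski et al. 1999; Charikar and Wirth 2004), and are hard to approximate within a power of the logarithm (Arora et al. 2005).

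In this work we classify the reordering problem itself, with its permutation constraint and its continuum of positions, for every kernel that is Lipschitz after a right-continuous change of variable. We measure the advantage over a random solution, as in (Håstad and Venkatesh 2004). The algorithms apply to weighted, directed and disconnected networks, and the hardness results hold for unweighted ones. For symmetric kernels we also determine, up to constant factors, what maximum likelihood detects in a network whose degrees are all equal.

The "Notation" section fixes conventions, and the "Maximum likelihood reordering via kernel optimization" section states the classification. The "Connection with degrees and cuts" section estimates the optimal gain, and the "Reordering algorithm" section describes the method. The "Logistic core–periphery model" section applies the results to power means. Open questions are listed in the "Conclusion" section, and the proofs are in the Appendix.

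## Notation

A network on the nodes $\{1,\dots,n\}$ is given by a real matrix $A$, where $A_{ij}$ is the weight of the edge from $i$ to $j$. We write $J$ for a matrix of ones, $\|M\|_2$ for the spectral norm, and

$$
\|M\|_{\infty\to1}=\max_{\boldsymbol y,\boldsymbol z\in[-1,1]^n}\boldsymbol y^TM\boldsymbol z,
\qquad
q(M)=\max_{\boldsymbol z\in[-1,1]^n}\boldsymbol z^TM\boldsymbol z .
$$

A *ranking* is a vector $\boldsymbol u$ whose entries are a permutation of the *grid* $\{0,1/n,\dots,1-1/n\}$. The set of rankings is $\mathrm{CR}(n)$. A *move* permutes the positions of at most three nodes.

A *contrast* is a finitely supported function $\xi:[0,1)\to\mathbb R$ whose values sum to zero. Its norm is $\|\xi\|=\sum_x|\xi(x)|$. A *dipole* is a contrast $\delta_x-\delta_{x'}$, where $\delta_x$ is the unit mass at $x$.

## Maximum likelihood reordering via kernel optimization

We call a kernel $K:[0,1)^2\to\mathbb R$ *admissible* if

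$$
K(x,y)=H(\omega(x),\omega(y)),
$$

where $H$ is Lipschitz on $[0,1]^2$ and $\omega:[0,1)\to[0,1]$ is right-continuous. Symmetry is not required. Step functions $\omega$ give the block models with prescribed block proportions.

The kernel is fixed, and the input is a network with rational weights. We assume that $K$ can be evaluated at rational points to $t$ bits in polynomial time. We treat arithmetic with its values as exact; finite precision changes the guarantees by an exponentially small additive term.

Given $\boldsymbol u\in\mathrm{CR}(n)$ and an intercept $\beta$, the logistic model generates edges independently with

$$
\Pr(i\to j)=\frac1{1+e^{-\beta-K(u_i,u_j)}}. \tag{1}
$$

The log-likelihood of an unweighted network is

$$
\sum_{i,j}A_{ij}\bigl(\beta+K(u_i,u_j)\bigr)-\sum_{i,j}\log\bigl(1+e^{\beta+K(u_i,u_j)}\bigr).
$$

As in Theorem 1 of (Tudisco and Higham 2019a), the second sum is the same for every ranking. The log-likelihood therefore differs by a constant from $f_A(\boldsymbol u)=\sum_{i,j}A_{ij}K(u_i,u_j)$. We define the *gain* and its optimum by

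$$
\Gamma(\boldsymbol u)=f_A(\boldsymbol u)-\frac1{n!}\sum_{\boldsymbol v\in\mathrm{CR}(n)}f_A(\boldsymbol v),
\qquad
\Gamma^\star=\max_{\boldsymbol u\in\mathrm{CR}(n)}\Gamma(\boldsymbol u). \tag{2}
$$

Thus $\Gamma(\boldsymbol u)$ is the log-likelihood of $\boldsymbol u$ minus the mean log-likelihood of a random ranking. Definition (2) makes sense for any real $A$. An algorithm *achieves the fraction* $c$ if it always returns a ranking with $\Gamma(\boldsymbol u)\ge c\,\Gamma^\star$.

The *interaction* of $K$ is the bilinear form on contrasts

$$
K(\xi,\eta)=\sum_{x,y}\xi(x)\eta(y)K(x,y).
$$

Every kernel is of exactly one of three types.

* $K$ is *additive* if its interaction is zero. Equivalently, $K(x,y)=g(x)+h(y)$.
* $K$ is *one-sided*, with sign $s\in\{+1,-1\}$, if $sK(\xi,\xi)\ge0$ for all contrasts, with strict inequality for at least one.
* $K$ is *two-sided* otherwise. Then either $K(\xi,\xi)$ takes both signs, or the interaction is skew-symmetric and nonzero.

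**Theorem 1** *Let $K$ be admissible.*

1. *If $K$ is additive, an optimal ranking can be found in polynomial time.*
2. *If $K$ is two-sided, a deterministic polynomial time algorithm achieves a constant fraction $c_K>0$. There is a constant $c_K'<1$ that is NP-hard to achieve.*
3. *If $K$ is one-sided, every constant fraction $c>0$ is NP-hard to achieve. If the sign is $-1$, this holds on graphs whose maximum degree is bounded in terms of $K$ and $c$. For either sign there is $\gamma>0$ such that no polynomial time algorithm achieves $(\log n)^{-\gamma}$, unless NP has quasi-polynomial time algorithms.*
4. *If $K$ is one-sided and its interaction is symmetric or has finite rank, a deterministic polynomial time algorithm achieves $c_K/\log n$.*

*Moreover, if $K$ is not additive, then for every $\varepsilon>0$ it is NP-hard to find a ranking whose log-likelihood is within $n^{2-\varepsilon}$ of the maximum. The algorithms allow arbitrary weights. All hardness statements hold for unweighted networks without loops.*

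For example, the range-dependent kernels $-|x-y|$, $-(x-y)^2$ and $\cos2\pi(x-y)$ are one-sided. So is every two-block model that is not additive. The cyclic kernel $\sin2\pi(x-y)$ is two-sided. So is the four-block pattern

$$
\begin{pmatrix}0&1&0&0\\0&1&0&0\\0&1&1&1\\0&0&0&0\end{pmatrix}
$$

used for directed core–periphery structure by Elliott et al. (2020): its quadratic form equals $1$ at $(0,1,-1,0)$ and $-1$ at $(-2,1,0,1)$.

## Connection with degrees and cuts

Let $R$ be the orthogonal projection of $A$ onto the matrices with zero diagonal and zero row and column sums. Then

$$
A_{ij}=r_i+c_j+R_{ij}\qquad(i\ne j)
$$

for numbers $r_i,c_j$ determined by the degrees. Write $R=S+Z$, with $S$ symmetric and $Z$ skew-symmetric. For a ranking, the sums $\sum_{j\ne i}K(u_i,u_j)$ and $\sum_{j\ne i}K(u_j,u_i)$ depend only on $u_i$. Hence

$$
\Gamma(\boldsymbol u)=\Lambda(\boldsymbol u)+\sum_{i,j}R_{ij}K(u_i,u_j),
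\qquad
\Lambda(\boldsymbol u)=\sum_i\Lambda_i(u_i), \tag{3}
$$

where $\Lambda$ collects the contributions of degrees and loops. Both terms have mean zero over $\mathrm{CR}(n)$, and maximizing $\Lambda$ is a linear assignment problem.

**Theorem 2** *Let $K$ be admissible and symmetric. Let $q_K(A)$ be the sum of $q(sS)$ over the signs $s\in\{+1,-1\}$ taken by $K(\xi,\xi)$. There are $c,C>0$ such that, for all sufficiently large $n$ and every $A$,*

$$
c\,q_K(A)\le\Gamma^\star\le3\Gamma(\boldsymbol u)+C\,q_K(A)
$$

*whenever no move improves $\boldsymbol u$. If $A$ has no loops and all nodes have the same total degree, then*

$$
c\,q_K(A)\le\Gamma^\star\le C\,q_K(A).
$$

To interpret this, take a regular simple undirected graph of edge density $\rho$. Let $e(X,\bar X)$ count the edges between a node set and its complement. Since $S=A-\rho(J-I)$, we have

$$
q(\pm S)=4\max_X\ \pm\bigl(\rho|X||\bar X|-e(X,\bar X)\bigr).
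$$

On such graphs, and up to constant factors, every symmetric admissible kernel that is not additive measures one of three things. These are the largest deficit of a cut, the largest excess of a cut, and the greater of the two.

## Reordering algorithm

The method behind parts 2 and 4 of Theorem 1 has three steps.

1. Use a semidefinite program to approximately maximize a bilinear or quadratic form in $R$ over a cube.
2. Convert the result to a ranking $\boldsymbol u^1$. Start from a random ranking and exchange the occupants of certain fixed pairs of positions, with probabilities given by step 1. This step can be derandomized.
3. Start again from a maximizer of $\Lambda$, and apply moves for as long as one of them raises the gain by more than $\Gamma(\boldsymbol u^1)/n$. Return the better of the resulting ranking and $\boldsymbol u^1$.

The main difficulty is that the two terms in (3) may cancel, and each may be far larger in absolute value than $\Gamma^\star$. Step 2 keeps the position of each node exactly uniform, so that $\Lambda$ contributes nothing on average. Step 3 recovers a third of the optimal gain, up to an error that step 2 controls.

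## Logistic core–periphery model

The model of Tudisco and Higham (2019a) is (1) with $\beta=0$ and the kernel

$$
\kappa_\alpha(x,y)=\Bigl(\frac{x^\alpha+y^\alpha}2\Bigr)^{1/\alpha},
\qquad
\kappa_0=\sqrt{xy},
\qquad
\kappa_\infty=\max\{x,y\}.
$$

**Corollary 1** *For $0\le\alpha\le\infty$ the kernel $\kappa_\alpha$ is admissible, and the following holds.*

| Exponent | Type | Achievable fraction | NP-hard to achieve | Order of $\Gamma^\star$ on large regular graphs |
|---|---|---|---|---|
| $\alpha=0$ | one-sided, $+1$ | $c_\alpha/\log n$ | every positive constant | largest cut deficit |
| $0<\alpha<1/2$ | two-sided | a constant $c_\alpha>0$ | some constant below $1$ | greater of deficit and excess |
| $1/2\le\alpha<1$ | one-sided, $+1$ | $c_\alpha/\log n$ | every positive constant | largest cut deficit |
| $\alpha=1$ | additive | $1$ | – | zero |
| $1<\alpha\le\infty$ | one-sided, $-1$ | $c_\alpha/\log n$ | every positive constant, even with bounded degree | largest cut excess |

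The value $\alpha=10$ used by Tudisco and Higham lies in the last row. For that model, unless P = NP, neither the nonlinear spectral method nor any other polynomial time method can guarantee a fixed share of the optimal gain.

The last column bears on the question of what core–periphery structure adds to the degree sequence (Kojaku and Masuda 2018). On a regular graph the nonlinear spectral score is constant. For $\alpha>1$ the most likely ranking can still have a large gain, and it does so exactly when some cut is much denser than the graph as a whole.

## Conclusion

For admissible kernels, the interaction decides whether maximum likelihood reordering can be solved exactly, approximated only to a constant factor, or not approximated to any constant factor, assuming P ≠ NP. These are worst-case statements, and they do not exclude better algorithms for samples from the model itself.

Three questions remain. We have no logarithmic guarantee for one-sided interactions that are both nonsymmetric and of infinite rank. The gap between $(\log n)^\gamma$ and $\log n$ is inherited from quadratic programming. Finally, our hard instances are dense, except in the constant factor result for one-sided kernels of sign $-1$.

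## Appendix: Theorem proofs

Positive constants $c,C$ depend only on $K$ and may change from line to line. We assume that $n\ge4$ is large in terms of $K$. The algorithms solve smaller instances by enumeration.

### Bounds on the kernel

Let $\ell$ be a Lipschitz constant of $H$ in each variable. Then

$$
K(x,y)-K(x,y')=\int_{\omega(y')}^{\omega(y)}\partial_2H(\omega(x),t)\,dt. \tag{4}
$$

The right side is an inner product in $L^2[0,1]$. One factor depends only on $x$ and has norm at most $\ell$. The other depends only on $(y,y')$ and has norm $|\omega(y)-\omega(y')|^{1/2}$.

Take $y'=0$ and add one coordinate for $K(x,0)$. This expresses $K(x,y)$ as the inner product of a bounded vector depending on $x$ with a bounded vector depending on $y$. Therefore, for any matrix $E$, ranking $\boldsymbol u$, and contrasts $\mu_i$ of norm at most 2,

$$
|f_E(\boldsymbol u)|\le Cn\|E\|_2,
\qquad
\Bigl|\sum_{i,j}E_{ij}K(\mu_i,\mu_j)\Bigr|\le C\|E\|_{\infty\to1}. \tag{5}
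$$

The second bound uses Grothendieck's inequality: for vectors $a_i,b_j$ of norm at most one, $|\sum E_{ij}\langle a_i,b_j\rangle|$ is at most an absolute constant times $\|E\|_{\infty\to1}$.

**Lemma 1** *Let $K$ be one-sided with sign $s$. If $W$ is symmetric and the $\mu_i$ are contrasts of norm at most 2, then $\sum_{i,j}W_{ij}K(\mu_i,\mu_j)\le C\,q(sW)$.*

*Proof* Since $W$ is symmetric, we may replace $K$ by its symmetric part. On a finite set containing $0$ and all the supports, let $G$ be the centred Gaussian process with covariance $sK(\delta_x-\delta_0,\delta_y-\delta_0)$. Then $G(0)=0$ and

$$
\mathbb E\bigl(G(x)-G(y)\bigr)^2\le2\ell\,|\omega(x)-\omega(y)|.
$$

The Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\max G\le C$. The variance of $\max G$ is at most the largest variance of a coordinate, hence at most $2\ell$ (see Boucheron et al. 2013). The same holds for $-G$, so $\mathbb E\max G^2\le C$.

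Put $g_i=\sum_x\mu_i(x)G(x)$. The sum in the lemma equals $\mathbb E[s\,\boldsymbol g^TW\boldsymbol g]$, which is at most $4\,q(sW)\,\mathbb E\max G^2$. □

### Local search and rounding

For a family $\mu=(\mu_1,\dots,\mu_n)$ of contrasts, define

$$
Q(\mu)=\sum_{i,j}R_{ij}K(\mu_i,\mu_j),
\qquad
T=\sup\{Q(\mu):\|\mu_i\|\le2\text{ for all }i\}.
$$

Let $Q(\mu,\nu)$ be the associated symmetric bilinear form. For a ranking $\boldsymbol u$, let $\mu_i^{u}$ be $\delta_{u_i}$ minus the uniform distribution on the grid. As $R$ has zero row and column sums, (3) reads $\Gamma(\boldsymbol u)=\Lambda(\boldsymbol u)+Q(\mu^u)$.

Set

$$
w_{ij}=\sup_{\|\xi\|,\|\eta\|\le2}\bigl|R_{ij}K(\xi,\eta)+R_{ji}K(\eta,\xi)\bigr| .
$$

The sum of $w_{ij}$ over any matching is at most $T$. To see this, give each matched pair nearly optimal contrasts with a positive contribution, multiply both by a random sign, and give the other nodes zero. With independent signs for different pairs, all other terms of $Q$ have mean zero.

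The edges $\{i,\pi(i)\}$ of a permutation split into three matchings, and $w_{ii}=0$. Applying this also to the $n$ cyclic shifts, we obtain

$$
\sum_iw_{i\pi(i)}\le3T,
\qquad
\sum_{i,j}w_{ij}\le3nT,
\qquad
-\tfrac32nT\le Q(\mu^u)\le T. \tag{6}
$$

**Lemma 2** *If no move raises $\Gamma(\boldsymbol u)$ by more than $\varepsilon\ge0$, then $\Gamma^\star\le3\Gamma(\boldsymbol u)+15T+n\varepsilon$.*

*Proof* The function $F(\boldsymbol v)=\Lambda(\boldsymbol v)+2Q(\mu^u,\mu^v)$ has the form $\sum_iF_i(v_i)$ and has mean zero over rankings. Also,

$$
\Gamma(\boldsymbol v)-\Gamma(\boldsymbol u)=F(\boldsymbol v)-F(\boldsymbol u)+Q(\mu^v-\mu^u).
$$

For any nodes $i,j,k$, put

$$
\Delta_{ijk}=F_i(u_j)+F_j(u_k)+F_k(u_i)-F_i(u_i)-F_j(u_j)-F_k(u_k).
$$

This is the change in $F$ under a move. The move is a three-cycle if the nodes are distinct, a transposition if exactly two coincide, and the identity otherwise. Hence $\Delta_{ijk}\le\varepsilon+w_{ij}+w_{jk}+w_{ki}$.

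Let $\boldsymbol v$ be optimal, and for each $i$ choose $j$ with $u_j=v_i$. Sum over $i$ and average over $k$. The first term of $\Delta_{ijk}$ gives $F(\boldsymbol v)$. The next two each give the mean of $F$, which is zero. The last three give $-3F(\boldsymbol u)$. By (6),

$$
\Lambda(\boldsymbol v)-3\Lambda(\boldsymbol u)+2Q(\mu^u,\mu^v)-6Q(\mu^u)\le9T+n\varepsilon .
$$

Adding the inequalities $\frac13Q(3\mu^u-\mu^v)\le\frac{16}3T$ and $\frac23Q(\mu^v)\le\frac23T$ gives the result. □

The next construction uses disjoint random exchanges, a device also used by Bollobás and Scott (2011) for the overlap of two graphs. Here the exchanges are biased and correlated. For earlier averaging arguments of the kind used in Lemma 2, see (Angel and Zissimopoulos 1998).

**Lemma 3** *Let $\xi_l=\delta_{x_l}-\delta_{x_l'}$ be dipoles on disjoint pairs of grid points. Let $\boldsymbol z^l\in[-1,1]^n$, and put $\mu_i=\frac1n\sum_lz_i^l\xi_l$. A ranking with*

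$$
\Gamma(\boldsymbol u)\ge\tfrac14\bigl(Q(\mu)-2T/n\bigr)
$$

*can be found in deterministic polynomial time.*

*Proof* Draw a uniform ranking, and let $i_l,j_l$ be the nodes at $x_l,x_l'$. Draw a fair sign $\sigma$. Given these choices, draw independent signs $s_l$ with means $\sigma(z^l_{i_l}-z^l_{j_l})/2$. Exchange $i_l$ and $j_l$ when $s_l=-1$.

The gain is a multilinear polynomial of degree two in the $s_l$. Its constant term is the average gain under fair signs, so it has expectation zero. The linear terms have expectation zero because of $\sigma$. The quadratic part is

$$
\frac14\sum_{l\ne m}s_ls_mK(\xi_l,\xi_m)\bigl(R_{i_li_m}-R_{i_lj_m}-R_{j_li_m}+R_{j_lj_m}\bigr).
$$

Fix $l\ne m$ and write $\boldsymbol y=\boldsymbol z^l$, $\boldsymbol z=\boldsymbol z^m$. By symmetry, the expectation of $s_ls_m$ times the last bracket is

$$
\mathbb E\bigl[(y_i-y_j)(z_{i'}-z_{j'})R_{ii'}\bigr],
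$$

where $i,j,i',j'$ are uniformly random distinct nodes. In evaluating it we may shift $\boldsymbol y$ and $\boldsymbol z$ to have sum zero. Given $i,i'$, the mean of $(y_i-y_j)(z_{i'}-z_{j'})$ is then

$$
\frac n{n-2}\,y_iz_{i'}+\frac{y_iz_{i'}+y_{i'}z_i}{(n-2)(n-3)},
$$

plus terms that depend on at most one of $i,i'$. Those terms vanish when summed against $R$. Consequently

$$
\mathbb E\,\Gamma=\frac14\sum_{l\ne m}K(\xi_l,\xi_m)
\left[\frac{(\boldsymbol z^l)^TS\boldsymbol z^m}{n(n-3)}+\frac{(\boldsymbol z^l)^TZ\boldsymbol z^m}{(n-1)(n-2)}\right].
$$

Equivalently,

$$
\begin{aligned}
4n(n-3)\,\mathbb E\,\Gamma={}&n^2Q(\mu)-\sum_lK(\xi_l,\xi_l)(\boldsymbol z^l)^TR\boldsymbol z^l\\
&-\frac2{(n-1)(n-2)}\sum_{l<m}\bigl(K(\xi_l,\xi_m)-K(\xi_m,\xi_l)\bigr)(\boldsymbol z^l)^TZ\boldsymbol z^m .
\end{aligned}
$$

The first sum has at most $n/2$ terms, each at most $T$. The second has at most $n(n-2)/8$ terms. The definition of $w_{ij}$ gives $|Z_{ij}(K(\xi,\eta)-K(\eta,\xi))|\le w_{ij}$ for dipoles, so by (6) each of these terms is at most $3nT$. Thus

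$$
4n(n-3)\,\mathbb E\,\Gamma\ge n^2Q(\mu)-2nT .
$$

This proves the bound in expectation when its right side is nonnegative. Otherwise use $\boldsymbol z^l=0$, for which $\mathbb E\,\Gamma=0$.

Finally, index the terms of $f_A$ by pairs of grid points. Each term and its distribution involve at most four initial occupants and three signs. Conditional expectations can therefore be computed by enumeration. We fix the random choices one at a time without decreasing the conditional expectation. □

**Grid copies.** Fix contrasts $\zeta_1,\dots,\zeta_k$. After scaling, each is a combination of dipoles with coefficients in $[-1,1]$. For a small constant $\theta>0$, replace each of these dipoles by $1/n$ times a sum of $\lfloor\theta n\rfloor$ grid dipoles. Choose all their endpoints to be distinct and to lie within $O(\theta)$ to the right of the original endpoints. Call the results $\tilde\zeta_1,\dots,\tilde\zeta_k$. Lemma 3 then applies to every family

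$$
\mu_i=\sum_{t=1}^k z_i^t\tilde\zeta_t,\qquad\boldsymbol z^t\in[-1,1]^n. \tag{7}
$$

By right-continuity of $\omega$, taking $\theta$ small and then $n$ large makes $K(\tilde\zeta_s,\tilde\zeta_t)/\theta^2$ as close as we wish to $K(\zeta_s,\zeta_t)$. Likewise, for a fixed $\eta$, the numbers $K(\tilde\zeta_t,\eta)/\theta$ and $K(\eta,\tilde\zeta_t)/\theta$ approximate $K(\zeta_t,\eta)$ and $K(\eta,\zeta_t)$.

### The algorithms

We use two known subroutines, both deterministic and polynomial.

**(a)** Given $M$, one can find sign vectors with $\boldsymbol y^TM\boldsymbol z\ge0.03\|M\|_{\infty\to1}$ (Alon and Naor 2006).

**(b)** Given a symmetric $W$ of order $m$ with zero diagonal, one can find $\boldsymbol z\in[-1,1]^m$ with $\boldsymbol z^TW\boldsymbol z\ge c\,q(W)/\log m$ (Nemirovski et al. 1999; Charikar and Wirth 2004).

For completeness, here is a deterministic form of (b) for $W\ne0$. Semidefinite programming gives unit vectors $v_i$ with $\sigma=\sum W_{ij}\langle v_i,v_j\rangle\ge q(W)/2$. Let $y_i=\langle v_i,g\rangle$, where $g$ is a vector of independent fair signs, and let $t=\sqrt{\log m}$. Since $\mathbb E\cosh(ty_i)\le\sqrt m$, the quantity

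$$
\boldsymbol y^TW\boldsymbol y-\frac{\sigma}{2m^{3/2}}\sum_i\cosh(ty_i)
$$

has mean at least $\sigma/2$. Its conditional expectations are explicit, so we can find $g$ for which it is at least $\sigma/2$. As $\boldsymbol y^TW\boldsymbol y\le2\sigma\|\boldsymbol y\|_\infty^2$, we get $\cosh(t\|\boldsymbol y\|_\infty)\le4m^{3/2}\|\boldsymbol y\|_\infty^2$. Hence $\|\boldsymbol y\|_\infty=O(t)$, and $\boldsymbol z=\boldsymbol y/\|\boldsymbol y\|_\infty$ suffices.

*Proof of the algorithmic statements in Theorem 1* If $K$ is additive then $Q=0$, and we solve the linear assignment problem for $\Lambda$.

In the other cases we first find a family (7) with $Q(\mu)\ge cT$ in part 2, and with $Q(\mu)\ge cT/\log n$ in part 4.

*Two-sided kernels.* Put $a=\|S\|_{\infty\to1}$ if $K(\xi,\xi)$ takes both signs, and $a=0$ if it vanishes identically. Put $b=\|Z\|_{\infty\to1}$ if the interaction is not symmetric, and $b=0$ otherwise. The matrix $S$ sees only the symmetric part of the interaction, and $Z$ only the skew part. By (5), their contributions to $Q$ are at most $Ca$ and $Cb$ in absolute value. In particular $T\le C(a+b)$.

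If $a>0$, apply (a) to $S$. By polarization, one of the vectors $\boldsymbol x=(\boldsymbol y\pm\boldsymbol z)/2$ satisfies $|\boldsymbol x^TS\boldsymbol x|\ge ca$. From two fixed contrasts, choose $\zeta$ so that $K(\zeta,\zeta)$ has the sign of $\boldsymbol x^TS\boldsymbol x$. Then $\mu_i=x_i\tilde\zeta$ gives $Q(\mu)\ge ca$.

If $b>0$, apply (a) to $Z$, and fix contrasts with $K(\zeta_1,\zeta_2)>K(\zeta_2,\zeta_1)$. Then $\mu_i=y_i\tilde\zeta_1+z_i\tilde\zeta_2$ gives

$$
Q(\mu)\ge\bigl(K(\tilde\zeta_1,\tilde\zeta_2)-K(\tilde\zeta_2,\tilde\zeta_1)\bigr)\boldsymbol y^TZ\boldsymbol z-Ca\ge cb-Ca .
$$

The best of these families and the zero family has $Q(\mu)\ge c(a+b)$, as required.

*One-sided symmetric interactions.* Lemma 1 gives $T\le Cq(sS)$. Apply (b) to $sS$, and take $\mu_i=z_i\tilde\zeta$, where $sK(\zeta,\zeta)>0$. Then $Q(\mu)\ge cT/\log n$.

*Interactions of finite rank.* The functionals $K(\cdot,\eta)$ and $K(\eta,\cdot)$ on contrasts span a space of finite dimension $k$. A basis of this space defines a surjective linear map $\phi$ to $\mathbb R^k$, and $K(\xi,\eta)=\phi(\xi)^TD\phi(\eta)$ for a fixed matrix $D$.

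Let $W$ be the symmetric part of $R\otimes D$. It has zero diagonal, and $Q(\mu)=\boldsymbol v^TW\boldsymbol v$ for $\boldsymbol v=(\phi(\mu_i))_i$. Hence $T\le Cq(W)$. Choose the $\zeta_t$ so that their images form a basis of $\mathbb R^k$. The vectors $\phi(\tilde\zeta_t)/\theta$ are close to this basis, so every $\boldsymbol v$ with $\|\boldsymbol v\|_\infty\le c$ comes from a family (7). Applying (b) to $W$ and scaling gives $Q(\mu)\ge cT/\log n$.

*Completion.* In each case Lemma 3 gives a ranking with $\Gamma(\boldsymbol u^1)\ge T/\rho$, where $\rho=C$ or $\rho=C\log n$. Run step 3 of the algorithm, obtaining $\boldsymbol u^2$. By (6), its starting point is within $2nT$ of the optimum, so it stops after at most $2n^2\rho$ moves. Lemma 2 gives

$$
\Gamma^\star\le3\Gamma(\boldsymbol u^2)+(15\rho+1)\Gamma(\boldsymbol u^1).
$$

The better ranking therefore achieves the fraction $1/(15\rho+4)$. □

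*Proof of Theorem 2* We have $T\le Cq_K(A)$. For additive kernels $T=0$. For one-sided kernels this is Lemma 1. For two-sided kernels it follows from (5) and the polarization bound $\|S\|_{\infty\to1}\le q(S)+q(-S)$.

For each sign $s$ that occurs, take $\boldsymbol z$ attaining $q(sS)$ and a fixed $\zeta$ with $sK(\zeta,\zeta)>0$. Lemma 3 with $\mu_i=z_i\tilde\zeta$ gives $\Gamma^\star\ge c\,q(sS)-T/(2n)$. This proves the lower bound for large $n$. The first upper bound is Lemma 2.

If there are no loops and the total degrees are equal, then $r_i+c_i$ is constant. Since $K$ is symmetric, $\Lambda=0$, and so $\Gamma^\star\le T$. □

### Hardness

We use the standard hardness of Label Cover (Arora et al. 1998; Raz 1998), in the regular form obtained from (Feige 1998). An instance is a biregular bipartite graph with sides $U,V$, a label set $[m]$, and a map $\pi_e:[m]\to[m]$ for each edge $e=(u,v)$. A labelling satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $u$. For every $\delta'>0$, it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a fraction $\delta'$ of the edges. Here $m$ and the degrees are bounded in terms of $\delta'$.

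The following lemma is a version of the reduction of Arora et al. (2005).

**Lemma 4** *For every $\delta>0$ there are $\lambda\in(0,1]$ and $d$ with the following property. Given a rational symmetric matrix $L$ of order $N$, with $0\preceq L\preceq I$ and at most $d$ nonzero entries per row, it is NP-hard to distinguish:*

* *Yes: $L\boldsymbol z=0$ for some $\boldsymbol z\in\{\pm1\}^N$.*
* *No: $\boldsymbol z^TL\boldsymbol z\ge\lambda(\|\boldsymbol z\|_2^2-\delta N)$ for all $\boldsymbol z\in[-1,1]^N$.*

*Proof* Take $\delta'=\delta/3$. Replicating the vertices of $U$ a bounded number of times preserves the value of the instance, so we may assume $|V|\le\delta'|U|$.

The vector $\boldsymbol z$ consists of one table $z_w:\{\pm1\}^m\to[-1,1]$ for each vertex $w$. Put $\hat z_w(j)=\mathbb E_x[z_w(x)x_j]$. For $e=(u,v)$ define

$$
P_e=\sum_x\Bigl(z_v(x)-\sum_j\hat z_v(j)x_j\Bigr)^2+\sum_x\bigl(z_u(x)-z_v(x\circ\pi_e)\bigr)^2 .
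$$

The matrix of the form $\sum_eP_e$ has bounded entries and boundedly many nonzero entries per row. Let $L$ be a constant multiple of it with $\|L\|_2\le1$. A satisfying labelling $j(\cdot)$ gives the null vector $z_w(x)=x_{j(w)}$.

For the other case, independently give each vertex $w$ the label $j$ with probability at least

$$
p_w(j)=\frac{|\hat z_w(j)|}{\max\{1,\sum_i|\hat z_w(i)|\}} .
$$

If $P_e=0$, both tables are linear and bounded by one. Hence $p_w(j)=|\hat z_w(j)|$ for $w=u,v$. Also $\hat z_u(i)=\sum_{\pi_e(j)=i}\hat z_v(j)$, so

$$
\sum_jp_v(j)p_u(\pi_e(j))\ge\sum_i\hat z_u(i)^2=\mathbb E_x z_u(x)^2 .
$$

All these quantities are continuous on a compact cube, and there are finitely many maps $\pi_e$. Thus there is a constant $C'$, depending on $m$ and $\delta'$, such that for all tables

$$
\mathbb E_xz_u(x)^2\le\sum_jp_v(j)p_u(\pi_e(j))+\delta'+C'P_e .
$$

Average over the edges. The first term on the right averages to at most $\delta'$, and the tables on $V$ contain at most a fraction $\delta'$ of the coordinates. Hence $\|\boldsymbol z\|_2^2/N\le3\delta'+C'\,\mathbb E_eP_e$. The number of edges is at least $N/2^{m+1}$, which gives the claim. □

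The next lemma replaces weights by an unweighted graph.

**Lemma 5** *Let $M\in[0,1]^{m\times m}$ have at most $d$ nonzero entries in each row and column. Let $P$ be prime and $b=P^2$. In time polynomial in $P$ and the size of $M$, one can construct a loopless unweighted network $A$ on $mb$ nodes with*

$$
\|A-M\otimes J_b\|_2\le3db/\sqrt P .
$$

*Its in- and out-degrees are at most $db$, and it is undirected if $M$ is symmetric. The gains of any ranking for $A$ and for $M\otimes J_b$ differ by at most $Cdmb^2/\sqrt P$.*

*Proof* Use nodes $(a,x)$ with $a\in[m]$ and $x\in\mathbb F_P^2$. Join $(a,x)$ to $(a',y)$ when the least nonnegative residue of $x\cdot y$ is below $\lfloor PM_{aa'}\rfloor$. Then delete all loops.

Expand the indicator of this set of residues in characters of $\mathbb F_P$. The constant coefficient is within $1/P$ of $M_{aa'}$. By Parseval's identity and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\sqrt P$. For a nontrivial character $\chi$, the matrix $(\chi(x\cdot y))$ is $P$ times a unitary matrix.

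Each nonzero block therefore has error at most $P^{3/2}+P$ in spectral norm. The total error is at most $d(P^{3/2}+P)+1$. The last assertion follows from (5). □

*Proof of part 3 of Theorem 1* Our networks will be undirected, so we may replace $K$ by its symmetric part. Let $s$ be its sign. Given a symmetric matrix $B$ of order $N$ with entries in $[-1,1]$, we construct a graph whose optimal gain estimates $q(B)$.

Choose a symmetric matrix $M_0$ and a scale $\tau$ in one of two ways.

* In general, take $M_0=J$ and $\tau=1/2$.
* If $s=-1$ and $B$ has at most $d$ nonzero entries per row, let $M_0$ have off-diagonal entries $|B_{aa'}|$ and all row sums equal to $2d$. Take $\tau=1/(2d+1)$. This $M_0$ is diagonally dominant, hence positive semidefinite.

In both cases $M_0\ge|B|$ entrywise, its row sums are equal, and $sM_0$ is negative semidefinite on vectors of sum zero. With $\boldsymbol e=(1,-1)^T$, the matrix

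$$
M=\tau\bigl(M_0\otimes J_2+sB\otimes\boldsymbol e\boldsymbol e^T\bigr)
$$

has entries in $[0,1]$. Let $d'$ bound the number of nonzero entries in its rows, and let $A$ be the graph on $n=2Nb$ nodes given by Lemma 5.

Subtract a multiple of $J$ from $M\otimes J_b$ to obtain a matrix $X$ with zero row sums. This changes no gains. The part of $sX$ coming from $M_0$ is negative semidefinite, and it vanishes on vectors $\boldsymbol y=\boldsymbol z\otimes\boldsymbol e\otimes\mathbb 1_b$. Therefore

$$
q(sX)=4\tau b^2q(B),
$$

and the maximum is attained at such a vector $\boldsymbol y$.

The entries of $X$ sum to zero and its trace is $O(n)$, so the mean of $f_X$ is $O(n)$. Lemma 1 then bounds the optimal gain for $X$ by $Cq(sX)+O(n)$.

In the other direction, $\boldsymbol y$ has sum zero. So the symmetric residual $S$ of $A$ satisfies

$$
\boldsymbol y^TS\boldsymbol y=\boldsymbol y^TA\boldsymbol y+\sum_i(r_i+c_i)y_i^2 .
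$$

The total degree of $i$ equals $(n-2)(r_i+c_i)+\frac1{n-1}\sum_{j,k}A_{jk}$, so $r_i+c_i=O(1)$. Thus $q(sS)\ge q(sX)-O(nd'b/\sqrt P)$. Theorem 2 and Lemma 5 now give, for the graph $A$,

$$
c\,q(B)-\varepsilon\le\frac{\Gamma^\star}{\tau b^2}\le C\,q(B)+\varepsilon,
\qquad
\varepsilon=O\Bigl(\frac{Nd'}{\tau\sqrt P}\Bigr). \tag{8}
$$

Take $B=\lambda I-L$ from Lemma 4. Then $q(B)\ge\lambda N$ in the Yes case and $q(B)\le\lambda\delta N$ in the No case. A polynomially large $P$ makes $\varepsilon\le\lambda\delta N$. Since $\delta$ is arbitrary, (8) shows that every constant fraction is NP-hard to achieve. With the second choice of $M_0$, both $d'$ and $\tau$ are constants. A constant $P$ then suffices, and the degrees are bounded.

Finally, Arora et al. (2005) proved that, for some $\gamma_0>0$, the value $q(B)$ of a matrix with zero diagonal cannot be approximated in polynomial time within a factor $O((\log N)^{\gamma_0})$, unless NP has quasi-polynomial time algorithms. Symmetrize such a matrix and scale its largest absolute entry to one, so that $q(B)\ge2$. Use the first choice of $M_0$ and a polynomially large $P$ with $\varepsilon\le c$. As $\log n=O(\log N)$, (8) gives the claim for every $\gamma<\gamma_0$. □

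*Proof of the remaining hardness statements in Theorem 1* Let $K$ be any admissible kernel that is not additive. We combine Lemma 4 with a fixed matrix on which the interaction is nearly extremal. For related reductions with vector-valued variables, see (Briët et al. 2017).

For a finite matrix $X$, let $\gamma_2(X)$ be the least $\gamma$ for which $X_{st}=\gamma\langle a_s,b_t\rangle$ with vectors of norm at most one. We use the dual formula (see Lee et al. 2008)

$$
\gamma_2(X)=\max\Bigl\{\sum_{s,t}p_sp'_tO_{st}X_{st}:\ \|\boldsymbol p\|_2,\|\boldsymbol p'\|_2,\|O\|_2\le1\Bigr\}. \tag{9}
$$

Consider the supremum of $\gamma_2\bigl((K(\xi_s,\eta_t))_{s,t}\bigr)$ over finite lists of dipoles. It is positive because $K$ is not additive, and finite by (4). Rescale $K$ so that it equals one.

*Choice of constants.* Choose finitely many points whose images form an $h$-net of the range of $\omega$, where $4\ell\sqrt h\le1/4$. For a dipole $\eta$, let $\eta^\circ$ be the dipole obtained by moving each endpoint to a point of this set whose image is within $h$ of its own. Then $\eta^\circ$ belongs to a fixed list $\eta_1^*,\dots,\eta_k^*$. By (4), every finite matrix of values $K(\xi,\eta-\eta^\circ)$ at dipoles has $\gamma_2\le1/4$.

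Apply Lemma 4 with $\delta=1/(32k^2)$, and put $\varepsilon_0=\lambda\delta/4$. By (9), there are dipoles $\xi_s,\eta_t$ and rational $\boldsymbol p,\boldsymbol p',O$ of norm at most one such that

$$
\sum_{s,t}p_sp_t'O_{st}K(\xi_s,\eta_t)\ge1-\varepsilon_0 .
$$

All these objects depend only on $K$. Given $L$, define

$$
B_{(s,i),(t,j)}=p_sp'_tO_{st}(I-L)_{ij},
\qquad
\mathcal V=\sum_{s,i,t,j}B_{(s,i),(t,j)}K(\xi_{si},\eta_{tj}),
$$

where the $\xi_{si}$ and $\eta_{tj}$ are dipoles to be chosen.

*Yes case.* Let $\boldsymbol z$ be a sign vector with $L\boldsymbol z=0$. The choices $\xi_{si}=z_i\xi_s$ and $\eta_{tj}=z_j\eta_t$ give $\mathcal V\ge(1-\varepsilon_0)N$.

*No case.* Fix any choice of dipoles. Choose vectors of norm at most one with

$$
K(\xi_{si},\eta_{tj})=\langle a_{si},b_{tj}\rangle,
\qquad
K(\xi_{si},\eta_l^*)=\langle a_{si},b_l^*\rangle .
$$

Put $\mathcal E=\sum_sp_s^2\sum_{i,j}L_{ij}\langle a_{si},a_{sj}\rangle$. Since $\|O\|_2\le1$ and $(I-L)^2\preceq I-L$, Cauchy–Schwarz gives

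$$
\mathcal V\le\sqrt{N(N-\mathcal E)}\le N-\mathcal E/2. \tag{10}
$$

For a second bound, set $z_i^{ls}=\langle a_{si},b_l^*\rangle\in[-1,1]$. As $L\succeq0$, we have $\sum_sp_s^2(\boldsymbol z^{ls})^TL\boldsymbol z^{ls}\le\mathcal E$ for each $l$. The No condition then gives

$$
\sum_sp_s^2\|\boldsymbol z^{ls}\|_2^2\le\delta N+\mathcal E/\lambda .
$$

Now write

$$
K(\xi_{si},\eta_{tj})=\sum_{l=1}^kz_i^{ls}\,\mathbf 1[\eta_{tj}^\circ=\eta_l^*]+K(\xi_{si},\eta_{tj}-\eta_{tj}^\circ).
$$

Using $\|O\otimes(I-L)\|_2\le1$ on each of the $k+1$ terms, we get

$$
\mathcal V\le k\sqrt{N(\delta N+\mathcal E/\lambda)}+N/4. \tag{11}
$$

If $\mathcal E\le\lambda\delta N$, then (11) gives $\mathcal V\le N/2$. Otherwise use (10). In both cases $\mathcal V\le(1-2\varepsilon_0)N$.

*From dipoles to rankings.* Give each row and each column of $B$ two indices, marked $+$ and $-$. Form a square matrix $\hat B$ on these indices. Its entry from a row index to a column index is the corresponding entry of $B$ times the two marks, and all its other entries are zero. Pad $\hat B$ with zero rows and columns until the original indices form at most a small constant fraction $\theta$ of its order $m=\Theta(N)$. Apply Lemma 5 to $M=(J+\hat B)/2$.

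The matrix $\hat B$ has zero diagonal and total sum zero. The gain for $M\otimes J_b$ is therefore $\frac12f_{\hat B\otimes J_b}$. Choosing one copy of each index at random shows that this is $b^2/2$ times an average of values $\mathcal V$. In the No case it is at most $\frac12b^2(1-2\varepsilon_0)N$.

In the Yes case, the endpoints of the dipoles specify a target position for each original index. These targets lie in a fixed finite subset of $[0,1)$. Place the copies one at a time at the first free grid point at or to the right of their target, and fill the remaining positions with the padding nodes. Each copy is then within $\theta+1/n$ of its target. The absolute values of the entries of $\hat B$ sum to $O(N)$. By right-continuity, a sufficiently small constant $\theta$ gives gain at least $\frac12b^2(1-\frac54\varepsilon_0)N$ for large $n$.

The error in Lemma 5 is $O(N^2b^2/\sqrt P)$, which is $o(Nb^2)$ for $P\ge N^3$. The two cases thus differ by a constant factor, proving the hardness in part 2.

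They also differ additively by $\Omega(Nb^2)=\Omega(n^2/N)$. For any fixed $\varepsilon>0$, this exceeds $2n^{2-\varepsilon}$ when $P$ is a sufficiently large polynomial in $N$. This proves the statement about the log-likelihood. □

### Power means

*Proof of Corollary 1* For $\alpha\ge1$ the kernel is Lipschitz. For $0<\alpha<1$ take $\omega(x)=x^\alpha$ and $H(a,b)=((a+b)/2)^{1/\alpha}$. For $\alpha=0$ take $\omega(x)=\sqrt x$ and $H(a,b)=ab$. So all the kernels are admissible, and by Theorems 1 and 2 it remains to find their types.

The kernel $\kappa_1$ is additive. The interactions of $\kappa_0$ and $\kappa_{1/2}$ are positive multiples of that of $\sqrt x\sqrt y$, so both have sign $+1$. The identity

$$
\max\{x,y\}=x+y-\int_0^1\mathbf 1[t<x]\,\mathbf 1[t<y]\,dt
$$

shows that $\kappa_\infty$ has sign $-1$.

For the other exponents put $\nu=1/\alpha$. For $a\ge0$ and suitable constants $C_\nu>0$,

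$$
a^\nu=
\begin{cases}
C_\nu\displaystyle\int_0^\infty(1-e^{-ta})\,t^{-1-\nu}\,dt,&0<\nu<1,\\[2mm]
C_\nu\displaystyle\int_0^\infty(e^{-ta}-1+ta)\,t^{-1-\nu}\,dt,&1<\nu<2.
\end{cases}
$$

Substitute $a=x^\alpha+y^\alpha$. Additive terms vanish on contrasts, so

$$
\kappa_\alpha(\xi,\xi)=\mp\,2^{-\nu}C_\nu\int_0^\infty\Bigl(\sum_x\xi(x)e^{-tx^\alpha}\Bigr)^2t^{-1-\nu}\,dt .
$$

The sign is $-1$ for $\alpha>1$ and $+1$ for $1/2<\alpha<1$. The integral is positive for every nonzero dipole.

Finally let $0<\alpha<1/2$, so that $\nu>2$, and put $F(a)=a^\nu$. In the variable $x^\alpha$, the first and second difference quotients at $1/2$ are contrasts. As the step tends to zero, the matrix of the interaction on these two contrasts tends to

$$
2^{-\nu}\begin{pmatrix}F''(1)&F'''(1)\\F'''(1)&F''''(1)\end{pmatrix}.
$$

Its determinant is $-4^{-\nu}\nu^2(\nu-1)^2(\nu-2)<0$. The quadratic form therefore takes both signs, and $\kappa_\alpha$ is two-sided. □
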